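\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\cX}{\mathcal X}
\newcommand{\hX}{\widehat X}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{A Short Solution of the Minimax\\ Wiener Sequential Testing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-dimensional diffusion is observed whose drift is either $\mu_0$ or $\mu_1$ and whose signal-to-noise ratio depends on the state. Under a monotonicity condition on the coefficients, Ernst and Mei showed that the minimax sequential testing problem has a least favorable distribution, and they characterized all such distributions. We give a short, self-contained proof. A test that runs on after it should have stopped pays for an excursion of the likelihood ratio which cannot change its decision. Nearly optimal stopping times therefore converge to the optimal one, and concavity then shows that every maximizer of the Bayes risk is least favorable. Neither regularity of the stopping boundaries nor the general theory of optimal stopping is needed. We also show that the convention $\mu_1>\mu_0$, which is tacit in the original proof, cannot be dropped, and we give a form of the hypothesis that is valid for either sign.
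\end{abstract}

\noindent{\bf Keywords}: sequential testing, least favorable distribution, saddle point, optimal stopping, time change.

\smallskip
\noindent{\bf MSC 2020 Codes}: Primary: 60G40, 62L10. Secondary: 62C20, 60H30.

\section{Introduction}\label{sec:intro}

Suppose that we watch a diffusion $X$, driven by a standard Brownian motion $B$, which satisfies
\begin{equation}\label{sde}
dX_t=\mu_\theta(X_t)\,dt+\sigma(X_t)\,dB_t .
\end{equation}
The functions $\mu_0,\mu_1,\sigma$ are known, but the index $\theta\in\{0,1\}$ is not. We must stop at some time and name $\theta$, paying both for the time spent and for a wrong answer. This is the \emph{Wiener sequential testing problem}. In its Bayesian form a prior distribution of $\theta$ is given. In its minimax form a stopping time is judged by its risk under the worst prior.

The difficulty of the Bayesian problem depends on the \emph{signal-to-noise ratio} $\rho=(\mu_1-\mu_0)/\sigma$. For constant $\rho$ the solution is classical; see Peskir and Shiryaev (\cite{PS}) and, for a finite horizon, Gapeev and Peskir (\cite{GP}). For non-constant $\rho$ the stopping problem is two-dimensional. It was studied by Gapeev and Shiryaev (\cite{GS}) and solved for Bessel processes by Johnson and Peskir (\cite{JP}). Ernst and Peskir (\cite{EP}) proved that monotonicity of $\rho$ leads to monotone stopping boundaries.

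The minimax problem was treated by Ernst and Mei (\cite{EM}), whose results we quote from the arXiv version of November 2023. Put
\[
K=\frac{\mu_0}{\mu_1-\mu_0}-\frac12\Big(\frac{\sigma^2}{\mu_1-\mu_0}\Big)' .
\]
Their hypothesis is that
\begin{equation}\label{EMhyp}
\rho^2\text{ is decreasing and }K>-\tfrac12,\qquad\text{or}\qquad \rho^2\text{ is increasing and }K<-\tfrac12 .
\end{equation}
Their main result (\cite[Theorem 4.1]{EM}) says that the least favorable distributions are the solutions of a first-order condition, that a solution exists, and that the Bayes stopping time of any solution is minimax. Their proof is the only one we know. It solves the Bayesian problem through finite-horizon approximations and Snell envelopes. It then uses a local time estimate, shows that both stopping boundaries are monotone, and proves that each is probabilistically regular. Finally it computes the derivative of the risk, shows that this derivative is continuous in the prior, and finds a zero by the intermediate value theorem.

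The purpose of the present paper is to give a simpler proof. We take the prior which maximizes the Bayes risk, following Wald (\cite{Wald}). By concavity, it is least favorable as soon as nearly optimal stopping times converge to the optimal one. We prove this convergence for one fixed prior by two direct comparisons. A test that stops too early can be improved by prolonging it. A test that stops too late can be improved by stopping it at the start of a useless excursion. The first comparison also solves the Bayesian problem. Thus we need no analysis of the boundaries and no formula for the derivative, and we invoke no existence theorem from optimal stopping or game theory. From \cite{EM} we keep the time change, the resulting monotonicity of the value in the initial state, and the identity \eqref{ito} (see also \cite{AJO,EP,JP}). All three are derived below.

A comment on signs is needed. The proof in \cite{EM} takes $\mu_1>\mu_0$, since it uses that a primitive of $\rho/\sigma$ is increasing, although this is not listed among the hypotheses. With that convention, Theorem \ref{main} below contains the whole of \cite[Theorem 4.1]{EM}, and it allows equality in the conditions on $K$. If \eqref{EMhyp} is read with $\mu_1<\mu_0$, we still prove every assertion except existence, and we show that existence is then false in general. It becomes true for both signs when $\rho^2$ is replaced by $\rho$ in \eqref{EMhyp}.

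Section \ref{sec:form} states the Bayesian and minimax problems. Section \ref{sec:bayes} gives the result we need on the former, with the proof in Appendix \ref{app}. Section \ref{sec:minimax} contains the main theorem, its proof, and the counterexample.

\section{Formulation of the two stopping problems}\label{sec:form}

In this section we keep close to the notation of \cite{EM}.\smallskip

1. Write $\PP_i=\PP(\,\cdot\mid\theta=i)$ for $i=0,1$, and $\PP_p=(1-p)\PP_0+p\PP_1$. A prior is described either by its probability $p$ or by its odds $\psi=p/(1-p)$. A second prior will be written $\pi$, with odds $\varphi=\pi/(1-\pi)$. ``Almost surely'' means under both $\PP_0$ and $\PP_1$, and filtrations are augmented accordingly. The following standing assumption is that of \cite{EM}, where $\mu_1\ne\mu_0$ is implicit in the definition of $K$.

\begin{assumption}\label{standing}
The functions $\mu_0,\mu_1,\sigma$ are $C^1$ on an open interval $\cX$, on which $\sigma>0$ and $\rho$ has no zeros. For each initial state and each value of $\theta$, the solution of \eqref{sde} stays in $\cX$ and $\int_0^\infty\rho^2(X_s)\,ds=\infty$ almost surely.
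\end{assumption}

By Girsanov's theorem, the likelihood ratio $L_t$ of $\PP_1$ to $\PP_0$, given the path up to time $t$, satisfies
\begin{equation}\label{L}
\log L_t=\int_0^t\frac{\rho}{\sigma}(X_s)\Big(dX_s-\frac{\mu_0+\mu_1}{2}(X_s)\,ds\Big).
\end{equation}

2. A test consists of a stopping time $\tau$ of $X$ and a decision $d\in\{0,1\}$ based on the path up to $\tau$. Its risk is $\PP_p(d\ne\theta)+c\,\EE_p\tau$, where $c>0$ is fixed. For given $\tau$ the best decision is the hypothesis with the larger posterior probability, that is, $d=I(\psi L_\tau>1)$. Let $\bar J(x,\psi;\tau)$ be the resulting risk when $X_0=x$.\smallskip

\noindent{\bf OSP 1}: Given $x$ and $\psi$, find a stopping time attaining
\begin{equation}\label{osp1}
\inf_\tau\bar J(x,\psi;\tau).
\end{equation}
Let $\bar V(x,\psi)$ be $1+\psi$ times this infimum. With $\inf\emptyset=\infty$, define
\begin{gather*}
l_0^*(x)=\sup\{\psi\in[0,1]:\bar V(x,\psi)=\psi\},\qquad
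l_1^*(x)=\inf\{\psi\ge1:\bar V(x,\psi)=1\},\\
\tau^*(\varphi)=\inf\{t\ge0:\varphi L_t\notin(l_0^*(X_t),l_1^*(X_t))\}.
\end{gather*}

3. Now fix the initial state $x_0$ and let the prior be unknown.\smallskip

\noindent{\bf OSP 2}: Find a stopping time attaining
\begin{equation}\label{osp2}
\inf_\tau\,\sup_{\psi\ge0}\bar J(x_0,\psi;\tau).
\end{equation}
As in \cite{EM}, we call $\varphi$ a \emph{least favorable distribution} if
\begin{equation}\label{lfd}
\bar J(x_0,\psi;\tau^*(\varphi))\le\bar J(x_0,\varphi;\tau^*(\varphi))\qquad\text{for all }\psi\ge0 .
\end{equation}

\section{The Bayesian problem in (\ref{osp1})}\label{sec:bayes}

Where a condition on the coefficients is needed, we use the following one. When $\mu_1>\mu_0$ it is implied by \eqref{EMhyp}.

\begin{assumption}\label{mono}
Either $\rho$ is nonincreasing and $K\ge-\frac12$ on $\cX$, or $\rho$ is nondecreasing and $K\le-\frac12$ on $\cX$.
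\end{assumption}

We first change the clock. Let $T$ be the inverse of $t\mapsto\int_0^t\rho^2(X_s)\,ds$. It is continuous and increases strictly to infinity. Put $\hX_t=X_{T_t}$ and $Y_t=\log L_{T_t}$. Since $d\log L=\rho(X)\,dB+(\theta-\frac12)\rho^2(X)\,dt$, L\'evy's characterization gives
\[
Y_t=W_t+(\theta-\tfrac12)t,
\]
where $W$ is a standard Brownian motion under either hypothesis. Solving \eqref{L} for $dX$ gives
\begin{equation}\label{hat}
d\hX_t=\frac{\sigma}{\rho}(\hX_t)\,dY_t+\frac{\mu_0+\mu_1}{2\rho^2}(\hX_t)\,dt,
\qquad T_t=\int_0^t\rho^{-2}(\hX_s)\,ds .
\end{equation}
This equation has locally Lipschitz coefficients and its solutions do not leave $\cX$. We use the textbook facts about such equations (see \cite[Chapter V]{Pr}): solutions are strong and pathwise unique, and they depend continuously on the initial state, locally uniformly in time, in probability. We may therefore drive the solutions $\hX^x$ from all initial states $x$ by the same $Y$, and we write $T^x$ for their clocks. Two solutions that meet coincide from then on, so
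\begin{equation}\label{order}
x\le x'\quad\Longrightarrow\quad\hX^x\le\hX^{x'}\quad\text{almost surely.}
\end{equation}

The path of $Y$ on $[0,t]$ and the path of $X$ on $[0,T_t]$ determine each other. Hence $\tau\mapsto T_\tau$ is a bijection from the stopping times of $Y$ onto those of $X$. A stopping time that is not almost surely finite has infinite risk for all $p\in(0,1)$, so it plays no role in either problem. From now on $\tau$ and $\tau_n$ denote almost surely finite stopping times of $Y$.

Under $\PP_p$ the posterior probability of $\theta=1$ is the bounded martingale $\Pi_t=pe^{Y_t}/(1-p+pe^{Y_t})$. With $g(p)=p\wedge(1-p)$, the risk $\bar J(x,\psi;T^x_\tau)$ equals
\begin{equation}\label{R}
\begin{aligned}
R(x,p;\tau)&:=\EE_p\big[g(\Pi_\tau)+cT^x_\tau\big]\\
&\phantom{:}=\EE_0\big[(1-p)\wedge pe^{Y_\tau}\big]+c(1-p)\,\EE_0T^x_\tau+cp\,\EE_1T^x_\tau .
\end{aligned}
\end{equation}
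The second line shows that $R$ is concave in $p\in[0,1]$. So is the Bayes risk $v(x,p)=\inf_\tau R(x,p;\tau)$, and $0\le v\le g$. Split $\cX\times(0,1)$ into
\[
C=\{(x,p):v(x,p)<g(p)\}\qquad\text{and}\qquad D=\{(x,p):v(x,p)=g(p)\}.
\]
For the process $Z=(\hX,\Pi)$ started at $(x,\pi)$, let $\tau_D^\pi=\inf\{t\ge0:Z_t\in D\}$.

\begin{theorem}\label{bayes}
Let $x\in\cX$ and $\pi\in(0,1)$.\smallskip

{\rm (I)} The set $C$ is open and contains $\cX\times\{\frac12\}$. Moreover $(x,p)\in C$ if and only if $l_0^*(x)<\psi<l_1^*(x)$. Thus $\tau_D^\pi$ is $\tau^*(\varphi)$ read on the new clock.\smallskip

{\rm (II)} The time $\tau_D^\pi$ is almost surely finite, and $R(x,\pi;\tau_D^\pi)=v(x,\pi)$.\smallskip

{\rm (III)} Let Assumption \ref{mono} hold. If $\sum_n\big(R(x,\pi;\tau_n)-v(x,\pi)\big)<\infty$, then $\tau_n\to\tau_D^\pi$ almost surely.
\end{theorem}

The proof is given in Appendix \ref{app}.

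\begin{remark}
Statements (I) and (II) are of a familiar kind (cf.\ \cite[Chapter I]{PS} and \cite[Theorem 3.3]{EM}). Statement (III) takes the place of the probabilistic regularity of the boundaries in \cite{EM}.
\end{remark}

\section{The minimax problem}\label{sec:minimax}

We can now prove the theorem of Ernst and Mei.

\begin{theorem}\label{main}
Let $x_0\in\cX$.\smallskip

{\rm (I)} The least favorable distributions are exactly the elements of
\[
\Psi_0=\Big\{\varphi\in(l_0^*(x_0),l_1^*(x_0)):\frac{\partial\bar J}{\partial\psi}(x_0,\varphi;\tau^*(\varphi))=0\Big\},
\]
the derivative existing for every $\varphi$ in this interval. For each $\varphi_0\in\Psi_0$, the stopping time $\tau^*(\varphi_0)$ is optimal in \eqref{osp2}.\smallskip

{\rm (II)} Under Assumption \ref{mono}, $\Psi_0\ne\emptyset$. In fact $\Psi_0$ is the set of priors which maximize the Bayes risk.
\end{theorem}

\begin{proof}
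We omit $x_0$ from $R$ and $v$.\smallskip

(I) If $\varphi\notin(l_0^*(x_0),l_1^*(x_0))$, then $\tau^*(\varphi)=0$ and $\varphi\ne1$. Since $R(p;0)=g(p)$, the inequality \eqref{lfd} fails at $\psi=1$.

Now let $\varphi$ lie in the interval, and put $\tau=\tau_D^\pi$ in \eqref{R}. The last two terms there are finite by Theorem \ref{bayes}(II), and they are affine in $p$. The integrand $(1-p)\wedge pe^{Y_\tau}$ of the first term is Lipschitz in $p$, with the $\PP_0$-integrable constant $1+e^{Y_\tau}$. It is almost surely differentiable at $p=\pi$, because $Z_\tau\in D$ forces $\Pi_\tau\ne\frac12$. Hence the concave function $R(\cdot\,;\tau_D^\pi)$ is differentiable at $\pi$, and it is maximal there if and only if its derivative vanishes. As $dp/d\psi>0$, this says that \eqref{lfd} holds if and only if $\varphi\in\Psi_0$.

For $\varphi\in\Psi_0$ and any $\tau$, we obtain from \eqref{lfd} and Theorem \ref{bayes}(II) that
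\begin{equation}\label{saddle}
\sup_pv(p)\le\sup_pR(p;\tau_D^\pi)=v(\pi)\le R(\pi;\tau)\le\sup_pR(p;\tau).
\end{equation}
So $\tau^*(\varphi)$ is optimal in \eqref{osp2}, and $\pi$ maximizes $v$.\smallskip

(II) The function $v$ is concave with $0\le v\le g$, so it is continuous on $[0,1]$. It vanishes at the endpoints and is positive between them by Theorem \ref{bayes}(II). Thus it has a maximizer, and every maximizer $\pi$ lies in $(0,1)$. It remains to show that such a $\pi$ is least favorable.

Fix $p\in[0,1]$. For $n\ge1$ put $\delta_n=2^{-n}$, $p_n=(1-\delta_n)\pi+\delta_np$ and $\tau_n=\tau_D^{p_n}$. By concavity,
\begin{equation}\label{key}
(1-\delta_n)R(\pi;\tau_n)+\delta_nR(p;\tau_n)\le R(p_n;\tau_n)=v(p_n)\le v(\pi).
\end{equation}
Since $R(\pi;\tau_n)\ge v(\pi)$, this gives $R(p;\tau_n)\le v(\pi)$. Since $R(p;\tau_n)\ge0$ and $v(\pi)\le\frac12$, it also gives $R(\pi;\tau_n)-v(\pi)\le\delta_n$. By Theorem \ref{bayes}(III), $\tau_n\to\tau_D^\pi$ almost surely. Fatou's lemma now yields
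\[
R(p;\tau_D^\pi)\le\liminf_nR(p;\tau_n)\le v(\pi)=R(\pi;\tau_D^\pi),
\]
which is \eqref{lfd}.
\end{proof}

\begin{remark}
The perturbation in \eqref{key} comes from the classical proof of the minimax theorem for a function that is strictly convex in the minimizing variable (see \cite[Chapter VI]{ET}). Here Theorem \ref{bayes}(III) does the work of strict convexity and compactness.
\end{remark}

\begin{remark}
Under Assumption \ref{mono} the minimax stopping time is almost surely unique. Indeed, by \eqref{saddle} any minimax $\tau$ satisfies $R(\pi;\tau)=v(\pi)$, and Theorem \ref{bayes}(III) applies to the constant sequence $\tau_n=\tau$.
\end{remark}

\subsection{Examples}

The examples concern the sign of $\mu_1-\mu_0$. They are not used in the proof of Theorem \ref{main}.\medskip

\noindent{\bf Example 1}. Let $\cX=(0,\infty)$ and $\mu_i(x)=\eta_i\sigma^2(x)/x$, as in \cite{EM,GS}, and suppose that Assumption \ref{standing} holds. Then
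\[
\rho(x)=(\eta_1-\eta_0)\frac{\sigma(x)}x,\qquad K+\frac12=\frac{\eta_0+\eta_1-1}{2(\eta_1-\eta_0)} .
\]
Assumption \ref{mono} holds if $\sigma(x)/x$ is nonincreasing and $\eta_0+\eta_1\ge1$, or if $\sigma(x)/x$ is nondecreasing and $\eta_0+\eta_1\le1$. Unlike \eqref{EMhyp}, this condition does not depend on how the two hypotheses are labeled.\medskip

\noindent{\bf Example 2}. We show that $\Psi_0$ can be empty when \eqref{EMhyp} holds and $\mu_1<\mu_0$. For $\lambda>0$ take
\[
\cX=\mathbb R,\quad c=1,\quad\mu_0=0,\quad\mu_1=-\sigma^2,\quad\sigma^{-2}(x)=h(x):=e^{\lambda x}+e^{-\lambda}.
\]
The coefficients are smooth and bounded. On the event $\int_0^\infty\sigma^2(X_s)\,ds<\infty$ the process $X$ would have a finite limit, which is incompatible with that event because $\sigma>0$. So Assumption \ref{standing} holds. Also $\rho^2=1/h$ is strictly decreasing and $K=0$, so \eqref{EMhyp} holds.

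Use the coordinates $(x,y)$, where $y=\log\psi$. By \eqref{hat},
\[
Z_t=(x-Y_t-t/2,\ y+Y_t),\qquad T_t=\int_0^th(\hX_s)\,ds .
\]
In particular, the sum of the coordinates of $Z$ decreases with time. Let $\kappa=1/100$. We claim that for large $\lambda$
\begin{equation}\label{claims}
\{x\le-2\kappa,\ 0\le y\le1\}\subset C\qquad\text{and}\qquad\{x\ge3\kappa,\ |y|\ge\kappa\}\subset D .
\end{equation}

Since $h$ increases, $v$ is nondecreasing in $x$. By Theorem \ref{bayes}(I), the first inclusion therefore needs checking only at $(-2\kappa,1)$. Let $\tau=4\wedge\inf\{t:\hX_t=-\kappa\}$. With positive probability $|Y_t+t/2|<\kappa$ on $[0,4]$, and then $\tau=4$ and $\Pi_\tau<\frac12$. So $\EE_pg(\Pi_\tau)<\EE_p(1-\Pi_\tau)=g(p)$, with a gap that does not depend on $\lambda$. As $T_\tau\le4h(-\kappa)\to0$ when $\lambda\to\infty$, the first inclusion follows.

For the second, let $\zeta=\kappa\wedge\inf\{t:|Y_t|=\kappa\}$. Up to time $\zeta$ we have $\hX\ge\kappa$, and $\Pi$ does not cross $\frac12$. Hence, for every $\tau$,
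\[
R(x,p;\tau)\ge g(p)-\PP_p(\tau>\zeta)+h(\kappa)\,\EE_p(\tau\wedge\zeta).
\]
By It\^o's formula, $\kappa^2\,\PP_p(\tau>\zeta)\le\EE_p[Y_{\tau\wedge\zeta}^2+\tau\wedge\zeta]\le3\,\EE_p(\tau\wedge\zeta)$. So the second inclusion holds once $h(\kappa)\ge3/\kappa^2$.

Fix $\lambda$ such that \eqref{claims} holds. The closed set $D'=D\cap\{0\le y\le1\}$ contains $(3\kappa,\kappa)$ and lies in $\{x>-2\kappa\}$. So $x+y$ attains its minimum over $D'$ at some $(x_0,y_0)$, where $x_0>-2\kappa$ and $y_0<6\kappa$. We take this $x_0$ as the initial state.

Let $\varphi=e^y\in(l_0^*(x_0),l_1^*(x_0))$. Then $y<y_0$, so $Z$ started at $(x_0,y)$ never visits $D'$. Consider the event that $Y_t+t/2$ reaches $-7\kappa$ before $\frac12$. At that moment $Z\in D$ by \eqref{claims}, and until then $y+Y_t<1$. On this event, therefore, $Z$ first enters $D$ with a negative second coordinate, and the Bayes test for $\varphi$ decides $d=0$. Under $\PP_1$ we have $Y_t+t/2=W_t+t$, so
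\[
\PP_1(d=0)\ge\frac{1-e^{-1}}{e^{14\kappa}-e^{-1}}>\frac12 .
\]
The risk of this fixed test is an affine function of $p$. It exceeds $\frac12$ at $p=1$ and equals $v(x_0,\pi)<\frac12$ at $p=\pi$, so its slope is positive. It lies above $R(x_0,\cdot\,;\tau_D^\pi)$ and touches it at $\pi$. Hence $\frac{\partial\bar J}{\partial\psi}(x_0,\varphi;\tau^*(\varphi))>0$ for every $\varphi$ in the interval, and $\Psi_0=\emptyset$.

\appendix
\section{Appendix: Proof of Theorem \ref{bayes}}\label{app}

We prove the three statements in turn.\medskip

(1) \emph{The continuation region.} Fix $x_-<x<x_+$ in $\cX$. Choose compact intervals $I_m\uparrow\cX$ with $x_\pm$ in the interior of $I_1$. Let $\zeta_m$ be the minimum of $m$ and the first time at which $\hX^{x_-}$ or $\hX^{x_+}$ leaves $I_m$. Then $0<\zeta_m\uparrow\infty$. By \eqref{order}, every solution started in $[x_-,x_+]$ stays in $I_m$ up to time $\zeta_m$.

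Suppose that $R(x,p;\tau)<g(p)$. The same inequality holds for $\eta=\tau\wedge\zeta_m$ when $m$ is large. By \eqref{R} and bounded convergence, $R(\cdot,\cdot\,;\eta)$ is continuous near $(x,p)$. So each point of $C$ has an open neighborhood $N$, a stopping time $\eta$ and an $\e>0$ such that
\begin{equation}\label{local}
R(x',p';\eta)\le g(p')-\e\qquad\text{for all }(x',p')\in N .
\end{equation}
In particular $C$ is open.

For $p=\frac12$ we have $g(\Pi_t)=\frac12-\frac12\tanh(|Y_t|/2)$, and so
\[
R(x,\tfrac12;t\wedge\zeta_1)\le\tfrac12-\tfrac12\tanh(\sqrt t/2)\,\PP_{1/2}\big(|Y_t|\ge\sqrt t,\ \zeta_1>t\big)+ct\max_{I_1}\rho^{-2}.
\]
As $t\downarrow0$ the probability tends to $\PP_0(|W_1|\ge1)>0$. The gain is thus of order $\sqrt t$ and the cost of order $t$, whence $(x,\frac12)\in C$.

Finally, $g-v(x,\cdot)$ is nonnegative, vanishes at $0$ and $1$, and is convex on $[0,\frac12]$ and on $[\frac12,1]$. It is therefore nondecreasing on the first interval and nonincreasing on the second. So $\{p:(x,p)\in C\}$ is an open interval around $\frac12$, and by definition its endpoints have odds $l_0^*(x)$ and $l_1^*(x)$. This proves (I).\medskip

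(2) \emph{Nearly optimal tests do not stop early.} Start $Z$ at $(x,\pi)$ and work under $\PP=\PP_\pi$. Write $R(\tau)=R(x,\pi;\tau)$. Let $(\tau_n)$ be any sequence whose excess risks $e_n=R(\tau_n)-v(x,\pi)$ are summable. Such sequences exist by the definition of $v$.

We use the strong Markov property: given the observations up to a stopping time $\beta$, on $\{\beta<\infty\}$ the process $Y_{\beta+\cdot}-Y_\beta$ has the law of $Y$ under $\PP_{\Pi_\beta}$, and it drives $Z$ afresh from $Z_\beta$. Any way of continuing after $\beta$ therefore has conditional remaining risk at least $v(Z_\beta)$, whereas stopping costs $g(\Pi_\beta)$. In particular,
\begin{equation}\label{cut}
Z_\beta\in D\text{ on }\{\beta<\infty\}\quad\Longrightarrow\quad R(\tau\wedge\beta)\le R(\tau)\text{ for all }\tau .
\end{equation}

Take $N,\eta,\e$ as in \eqref{local}. On the event $\{Z_{\tau_n}\in N\}$, prolong $\tau_n$ by applying the rule $\eta$ to $Y_{\tau_n+\cdot}-Y_{\tau_n}$. This lowers the risk by at least $\e\,\PP(Z_{\tau_n}\in N)$. The risk cannot fall below $v(x,\pi)$, so
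\[
\e\,\PP(Z_{\tau_n}\in N)\le e_n .
\]
Cover $C$ by countably many such sets $N$. By the Borel--Cantelli lemma, almost surely each of them contains $Z_{\tau_n}$ for only finitely many $n$. Since $Z$ is continuous, $(\tau_n)$ has no finite limit point $t$ with $Z_t\in C$. Hence
\begin{equation}\label{liminf}
\liminf_n\tau_n\ge\tau_D^\pi\quad\text{almost surely.}
\end{equation}

It follows that $\tau_n\wedge\tau_D^\pi\to\tau_D^\pi$. As $D$ is closed, \eqref{cut} gives $R(\tau_n\wedge\tau_D^\pi)\le v(x,\pi)+e_n$. Fatou's lemma shows first that $\EE\,T_{\tau_D^\pi}<\infty$, so that $\tau_D^\pi$ is finite, and then that $R(\tau_D^\pi)\le v(x,\pi)$. This proves (II).\medskip

(3) \emph{Nearly optimal tests do not stop late.} Assumption \ref{mono} is used only in the next lemma. It says that, along the path of $Y$, the set $D$ behaves like a barrier in the sense of Root (\cite{Root}).

\begin{lemma}\label{return}
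Under Assumption \ref{mono}, the following holds almost surely. If $s\le t$, $Z_s\in D$ and $Y_t=Y_s$, then $Z_t\in D$.
\end{lemma}

\begin{proof}
Replacing $X$ by $-X$ turns $\rho(x)$ into $-\rho(-x)$ and $K(x)$ into $K(-x)$. This preserves Assumption \ref{mono}, so we may suppose that $\rho>0$. Let $F$ be a primitive of $\rho/\sigma$, which is then increasing. It\^o's formula and \eqref{hat} give
\begin{equation}\label{ito}
dF(\hX_t)=dY_t+\big(K(\hX_t)+\tfrac12\big)\,dt .
\end{equation}
In the first case of the assumption, $Y_t=Y_s$ therefore implies $\hX_t\ge\hX_s$. Also $\rho^{-2}$ is nondecreasing, so by \eqref{order} the clock $T^x$, and with it $v(x,p)$, is nondecreasing in $x$. In the second case $\hX_t\le\hX_s$ and $v$ is nonincreasing in $x$. As $\Pi_t=\Pi_s$, both cases give $v(Z_t)\ge v(Z_s)=g(\Pi_t)$.
\end{proof}

Write $\nu=\tau_D^\pi$, and let $\xi$ be the sign of $\Pi_\nu-\frac12$. By (I), $\xi=\pm1$. For $m\ge1$ define
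\[
\alpha=\inf\{t\ge\nu:\xi(Y_t-Y_\nu)=1/m\},\qquad\beta=\inf\{t\ge\alpha:Y_t=Y_\nu\}.
\]
These times may be infinite. By Lemma \ref{return}, $Z_\beta\in D$ on $\{\beta<\infty\}$.

Between $\alpha$ and $\beta$ the posterior stays on one side of $\frac12$, where $g$ is affine. Thus
\[
g(\Pi_{\tau_n\wedge\beta})-g(\Pi_{\tau_n\wedge\alpha})=-\xi\,I(\alpha<\tau_n)\,(\Pi_{\tau_n\wedge\beta}-\Pi_{\tau_n\wedge\alpha}).
\]
The factor $\xi\,I(\alpha<\tau_n)$ is known at time $\tau_n\wedge\alpha$, so the right-hand side has mean zero by optional sampling. Observation between $\alpha$ and $\beta$ therefore costs time and gains nothing. Together with \eqref{cut} this gives
\begin{align*}
R(\tau_n)\ge R(\tau_n\wedge\beta)&=R(\tau_n\wedge\alpha)+c\,\EE\big[T_{\tau_n\wedge\beta}-T_{\tau_n\wedge\alpha}\big]\\
&\ge v(x,\pi)+c\,\EE\big[T_\beta-T_\alpha;\ \beta\le\tau_n\big].
\end{align*}
The last expectations are thus summable in $n$. Since $T_\beta>T_\alpha$ on $\{\beta<\infty\}$, almost surely $\beta\le\tau_n$ for only finitely many $n$. So $\limsup_n\tau_n\le\beta$ for every $m$.

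Under either hypothesis $Y_{\nu+\cdot}-Y_\nu$ is a Brownian motion with drift, and it takes both signs at arbitrarily small times. Hence $\beta\to\nu$ almost surely as $m\to\infty$, and $\limsup_n\tau_n\le\tau_D^\pi$. With \eqref{liminf} this proves (III). \qed

\end{document}
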